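# Mirror Policy Optimization with Nearly $\epsilon^{-2}$ Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The VRMPO theorem of Yang et al. (2022) states that $\mathcal O(\epsilon^{-3})$ trajectories suffice to find an $\epsilon$-stationary policy by stochastic mirror descent. We reduce this to $\widetilde{\mathcal O}(\epsilon^{-2})$ under the same hypotheses: the log-policy has bounded first and second derivatives, and an optimal parameter exists. No bound on importance weights is assumed. More precisely, in each dimension our algorithm uses
$$\widetilde{\mathcal O}\Big(\epsilon^{-2}\min\big\{\epsilon^{-1},\ V_\star^{1/3},\ V^{1/6},\ W^{1/3}\big\}\Big)$$
trajectories. Here $V_\star$ and $V$ are packing numbers of balls around the initial parameter, and $W$ is the possibly infinite second moment of the importance weights. None of them has to be known. A lower bound for arbitrary learners interacting with an MDP shows that none of the first three exponents can be lowered uniformly over dimensions.

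## 1 Introduction

The cost of a policy gradient method is usually measured by the number of trajectories it needs to reach an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP). Yang et al. (2022) give the bound $\mathcal O(\epsilon^{-3})$ for general mirror maps. Shen et al. (2019) and Paczolay et al. (2024) obtain the same order in Euclidean geometry. To our knowledge it is still the best rate that requires only regularity of the policy. Montenegro et al. (2026) reach $\widetilde{\mathcal O}(\epsilon^{-2})$ by reusing trajectories, but they assume that the variance of the importance weights is uniformly bounded. That assumption fails even for simple location families on $\mathbb R^p$.

Two difficulties arise without it. **1)** A batch of trajectories is guaranteed to be informative only near the policy that generated it. **2)** An ascent path can cross about $1/\epsilon$ such neighborhoods, and each costs about $\epsilon^{-2}$ trajectories. This paper determines how much of this cost can be avoided.

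- We give an efficient algorithm, RMPO, which pays once for each neighborhood it visits (Theorem 2).
- Our main algorithm, WRMPO, uses cheap, coarse estimates of the return to skip most of the path. It attains the bound in the abstract (Theorem 3). When $W$ is finite, the cost grows only as $W^{1/3}$.
- We prove that the exponents of $\epsilon^{-1}$, $V_\star$ and $V$ are optimal (Theorem 1). The earlier $\Omega(\epsilon^{-3})$ bound of Paczolay et al. (2024) is for a black-box model that hides states and actions. Ours allows the learner to see whole trajectories and to know the policy class.

## 2 Background and Stochastic Mirror Descent

Consider an MDP whose trajectories $\tau$ contain at most $H$ actions and whose discounted return satisfies $|R(\tau)|\le B$. For example, one may take $B=R_{\max}/(1-\gamma)$. The policy $\pi_\theta(a|s)$ is a known positive density, twice continuously differentiable in $\theta\in\mathbb R^p$. We maximize $J(\theta)=\mathbb E_\theta[R(\tau)]$ over a closed convex set $\Theta\subseteq\mathbb R^p$, possibly all of $\mathbb R^p$, starting from $\theta_0\in\Theta$. Put $\Delta=\sup_\Theta J-J(\theta_0)$. Norms are Euclidean, and $\mathbb B(x,r)$ is a closed ball.

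**Assumption 1.** For all $s,a,\theta$, we have $\|\nabla_\theta\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2_\theta\log\pi_\theta(a|s)\|_{\rm op}\le F$.

The entrywise bounds of Yang et al. (2022) imply this with constants $\sqrt p\,G$ and $pF$. Define
$$S_\theta(\tau)=\sum_t\nabla\log\pi_\theta(a_t|s_t),\qquad w_{\theta/x}(\tau)=\prod_t\frac{\pi_\theta(a_t|s_t)}{\pi_x(a_t|s_t)},\qquad \sigma=BG\sqrt H,\qquad r=\frac1{G\sqrt H}.$$
Under $\pi_\theta$, the terms of $S_\theta$ are martingale differences, so $\mathbb E_\theta\|S_\theta\|^2\le HG^2$. Hence $\nabla J=\mathbb E_\theta[S_\theta R]$ has norm at most $\sigma$, and $\|\nabla^2J\|_{\rm op}\le BH(G^2+F)$. Let $L$ be any Lipschitz constant of $\nabla J$.

### 2.1 Mirror Step and Bregman Gradient

Let $\psi$ be continuously differentiable and $\zeta$-strongly convex on $\Theta$, with Bregman distance $D_\psi$. Define
$$\mathcal M(\theta,g)=\arg\min_{u\in\Theta}\Big\{\langle -g,u\rangle+\tfrac1\alpha D_\psi(u,\theta)\Big\},\qquad \mathcal G(\theta,g)=\frac{\theta-\mathcal M(\theta,g)}{\alpha}.$$
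A point $\theta\in\Theta$ is an **$\epsilon$-FOSP** if $\|\mathcal G(\theta,\nabla J(\theta))\|\le\epsilon$.

**Lemma 1** (Ghadimi et al., 2016, Lemma 1 and Proposition 1). *With $d=\mathcal M(\theta,g)-\theta$, we have $\langle g,d\rangle\ge(\zeta/\alpha)\|d\|^2$. Also $\|\mathcal G(\theta,g)-\mathcal G(\theta,g')\|\le\|g-g'\|/\zeta$.*

Our upper bounds hold for every $\zeta>0$ and $0<\alpha\le 8\zeta/(5L)$. This includes the choice $\zeta>5/32$, $\alpha=1/(4L)$ made for VRMPO. Since $\mathcal G(\theta,0)=0$, every point is a $(\sigma/\zeta)$-FOSP, so we assume $\zeta\epsilon\le\sigma$. For a failure probability $\delta\in(0,1)$, write
$$\epsilon_0=\frac{\zeta\epsilon}{20},\qquad \mathcal L=\log\frac{2\sigma(H+F/G^2)}{\zeta\epsilon\delta}.$$

### 2.2 Complexity Parameters

As in Ekeland's (1974) variational principle, we penalize distance from the start:
$$\Phi(\theta)=J(\theta)-\tfrac{\epsilon_0}{2}\|\theta-\theta_0\|.$$
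The function $\Phi$ is $2\sigma$-Lipschitz. Let
$$\varrho=\max\{\|\theta-\theta_0\|:\theta\in\Theta,\ \Phi(\theta)\ge\Phi(\theta_0)\}\le\min\{\operatorname{diam}\Theta,\ 2\Delta/\epsilon_0\}.$$
Let $\mathcal N(s)$ be the largest size of a subset of $\Theta\cap\mathbb B(\theta_0,s+r/2)$ whose pairwise distances exceed $r/2$. Comparing volumes gives $\mathcal N(s)\le(3+4s/r)^p$. Define
$$V=\mathcal N(\varrho),\qquad V_\star=\mathcal N(\|\theta^\star-\theta_0\|),\qquad W=\sup_{\theta\in\Theta}\mathbb E_{\theta_0}\big[w_{\theta/\theta_0}^2\big].$$
Here $\theta^\star$ is a maximizer of $J$ nearest to $\theta_0$, and $V_\star=\infty$ if there is none. Neither $V_\star$ nor $W$ depends on $\epsilon$.

## 3 Mirror Policy Optimization with Trajectory Reuse

We first show what no algorithm can achieve, and then give the basic ascent routine.

### 3.1 Theoretical Limit

**Theorem 1** (Lower Bound). *For each integer $m\ge6$ there are $c,C>0$ with the following property. Let $p=5m+1$, let $\ell\ge C$ be an integer, let $Q=\ell^{m+2}$, and let $0<\epsilon\le c/Q$. Take $\psi=\frac12\|\cdot\|^2$ and $0<\alpha\le1$. There exist a box $\Theta\subset\mathbb R^p$, a policy class with $G=\sqrt p$ and $F=1$, and a finite family of MDPs with $H=2$ and $B=1$, such that:*

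1. *Every member satisfies $\max\{\Delta/(\epsilon r),\,V_\star^{1/3},\,V^{1/6}\}\le CQ$.*
2. *If a learner uses at most $N$ trajectories and returns an $\epsilon$-FOSP with probability at least $2/3$ on every member, then*
$$N\ge c\,Q^{1-7/(m+2)}\,\epsilon^{-2}.$$

The proof is in Appendix C. Fixing $\ell$ shows that the order $\epsilon^{-2}$ is necessary. Taking $\epsilon=c/Q$ gives $\Omega(\epsilon^{-3+7/(m+2)})$. Thus a rate with an exponent below $3$ in all dimensions must involve some further parameter, such as $V$ or $V_\star$.

### 3.2 RMPO: An Efficient Implementation

An *anchor* is a parameter $x$ at which we collect and store trajectories. Given $\beta\in(0,1)$, draw $b$ independent blocks of $n_0$ trajectories from $\pi_x$, where
$$n_0=\Big\lceil\frac{6400\,\sigma^2}{\epsilon_0^2}\Big\rceil,\qquad b=\Big\lceil 8p\log\Big(1+\frac{276\,\sigma(H+F/G^2)}{\epsilon_0}\Big)+8\log\frac1\beta\Big\rceil .$$
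For $\theta\in\mathbb B(x,r)$, average $w_{\theta/x}S_\theta R$ over each block. Let $\hat g_x(\theta)$ be the first block mean that is within $2\epsilon_0/3$ of more than half of the block means, or $0$ if there is none.

**Lemma 2.** *With probability at least $1-\beta$, the anchor is accurate, meaning that $\|\hat g_x(\theta)-\nabla J(\theta)\|\le\epsilon_0$ for all $\theta\in\mathbb B(x,r)$.*

> **Algorithm 1: RMPO$(\theta,k)$.** Start with no anchors, and repeat:
>
> 1. If no anchor is within distance $r$ of $\theta$, return $\theta$ as *uncertified* when there are already $k$ anchors, and otherwise make $\theta$ an anchor.
> 2. Choose an anchor $x$ within distance $r$ of $\theta$, and set $\theta^+=\mathcal M(\theta,\hat g_x(\theta))$.
> 3. If $\|\theta^+-\theta\|\le\alpha\epsilon/2$, return $\theta$ as *certified*. Otherwise set $\theta\leftarrow\theta^+$.

The *path* of a run is the polygonal line through its iterates.

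**Lemma 3.** *If all its anchors are accurate, RMPO$(\theta,k)$ terminates, and:*

1. *A certified output is an $\epsilon$-FOSP.*
2. *The point at length $s$ along the path has $J\ge J(\theta)+\epsilon_0s$ and $\Phi\ge\Phi(\theta)+\epsilon_0s/2$.*
3. *If the output is uncertified, the path has length greater than $kr$.*

**Theorem 2** (Convergence of Algorithm 1). *Under Assumption 1, let $k=\lceil2\sigma/\epsilon_0\rceil$ and $\beta=\delta/k$. With probability at least $1-\delta$, RMPO$(\theta_0,k)$ returns an $\epsilon$-FOSP after at most $1+40\Delta/(\zeta\alpha\epsilon^2)$ mirror steps and*
$$\mathcal O\Big(\frac{p\,\sigma^2\mathcal L}{\zeta^2\epsilon^2}\,\min\Big\{1+\frac{\Delta}{\zeta\epsilon r},\ V\Big\}\Big)$$
*trajectories.*

Appendix A proves both lemmas and the theorem.

## 4 WRMPO: Warm-Started Mirror Policy Optimization

RMPO spends about $\epsilon^{-2}$ trajectories on every neighborhood it visits. Estimating the return to within the gain of $K$ such visits is $K^2$ times cheaper. For the price of $K$ anchors we can therefore inspect $K^3$ neighborhoods.

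### 4.1 Methodology

**Cells.** The compact set $\Theta_0=\Theta\cap\mathbb B(\theta_0,4B/\epsilon_0)$ contains every point of $\Theta$ with $\Phi\ge\Phi(\theta_0)$. Choose a maximal subset $Z=\{z_1=\theta_0,z_2,\dots\}$ of $\Theta_0$ whose pairwise distances exceed $r/2$, and order it by distance from $\theta_0$. The *cells* $C_i=\Theta_0\cap\mathbb B(z_i,r/2)$ cover $\Theta_0$. Two cells are *neighbors* if their centers are within distance $r$. By a volume comparison, each cell has at most $5^p$ neighbors.

**Probes.** A probe takes a sampling parameter $z$, a compact set $C\subseteq\Theta_0$, a number $\omega\ge1$, an accuracy $\eta\ge\epsilon_0r/2$ and a failure probability $\beta$. Let $U\subseteq C$ be an $\eta/(6\sigma)$-net with $|U|\le(1+96\sigma^2/\epsilon_0^2)^p$. Set
$$s=\frac{\eta}{6B},\qquad\lambda=\frac s\omega,\qquad n=\Big\lceil\frac{\omega}{s^{2}}\log\frac{2|U|}\beta\Big\rceil .$$
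Draw $\tau_1,\dots,\tau_n$ from $\pi_z$. For $u\in U$, form the logarithmic smoothing estimate of Sakhi et al. (2024), with our penalty subtracted:
$$\hat\Phi(u)=\frac{2B}{n\lambda}\sum_{j=1}^n\log\Big(1+\lambda\,w_{u/z}(\tau_j)\frac{R(\tau_j)+B}{2B}\Big)-B-\frac{\epsilon_0}2\|u-\theta_0\|.$$
The probe returns a maximizer $u$ of $\hat\Phi$ and its value $\hat v$. To *probe cell $i$* is to take $(z,C,\omega)=(z_i,C_i,2)$.

**Lemma 4.** *With probability at least $1-\beta$, the probe is accurate, meaning that:*

1. *$\Phi(u)\ge\hat v-\eta$.*
2. *If $\mathbb E_z[w_{\theta/z}^2]\le\omega$ for all $\theta\in C$, then $\max_C\Phi\le\hat v+\eta$.*

*The condition in part 2 always holds for a cell probe.*

> **Algorithm 2: WRMPO.** For $K=1,2,4,\dots$, set
> $$\eta=\frac{K\epsilon_0r}2,\quad M_K=\Big\lceil K^3\log\frac{4K}\delta\Big\rceil,\quad\beta=\frac\delta{48KM_K},\quad n_K=\min\Big\{|Z|,\Big\lfloor\frac{K^6}{5^p}\Big\rfloor\Big\},$$
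> and carry out the following steps, using fresh trajectories for every probe and anchor.
>
> 1. **Survey.** Probe $(\theta_0,\Theta_0,K^3)$. Probe all cells of index at most $K^3$. If $n_K\ge1$, probe $M_K$ cells drawn independently and uniformly from the first $n_K$. Let $(u,\hat v)$ be the result with the largest value, and put $v=\hat v+\eta$.
> 2. **Ascend.** Let $x$ be the output of RMPO$(u,6K)$. If it is certified, output it and stop.
> 3. **Explore.** Probe a cell containing $x$. Call a cell probed in this step *high* if its returned value exceeds $v+\eta$. Keep probing neighbors of high cells that have not been probed in this step, until none remains or this step has made $K^3$ probes. Let $(u',\hat v')$ be the result of this step with the largest value.
> 4. **Finish.** Run RMPO$(u',2K)$. If its output is certified, output it and stop.

**Theorem 3** (Convergence Analysis). *Under Assumption 1, let $\psi$ be $\zeta$-strongly convex and $0<\alpha\le8\zeta/(5L)$. With probability at least $1-\delta$, Algorithm 2 outputs an $\epsilon$-FOSP after*
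$$\mathcal O\Big(\frac{p\,\sigma^2\mathcal L^2}{\zeta^2\epsilon^2}\,K_\star\Big)$$
*trajectories, where the implied constant is absolute and*
$$K_\star=1+\min\Big\{\frac{\Delta}{\zeta\epsilon r},\ \ V_\star^{1/3},\ \ (5^pV)^{1/6},\ \ W^{1/3}\Big\}.$$

Appendix B proves Lemma 4 and Theorem 3.

The VRMPO theorem is stated in terms of a maximizer $\theta^\star$. Whenever one exists,
$$K_\star\le1+\big(3+4\|\theta^\star-\theta_0\|/r\big)^{p/3}$$
for all $\epsilon$. The complexity is then $\widetilde{\mathcal O}(\epsilon^{-2})$, even if $\Theta=\mathbb R^p$ and $W=\infty$.

With or without a maximizer, $\varrho\le2\Delta/\epsilon_0$ gives $\widetilde{\mathcal O}(\epsilon^{-2-\min\{1,p/6\}})$ in each fixed dimension, with no dependence on any distance. Finally, taking $m$ large in Theorem 1 shows that lowering any one of the exponents $1$, $1/3$, $1/6$ in the first three terms would make Theorem 3 false. This remains so if arbitrary dimension-dependent constants are allowed.

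| Algorithm | Condition beyond policy regularity | Trajectories |
|---|---|---|
| VRMPO (Yang et al., 2022) | $\theta^\star$ exists | $\mathcal O(\epsilon^{-3})$ |
| HAPG (Shen et al., 2019), DEF-PG (Paczolay et al., 2024) | none | $\mathcal O(\epsilon^{-3})$ |
| SRVR-PG (Xu et al., 2020), VR-BGPO (Huang et al., 2022) | bounded weight variance | $\widetilde{\mathcal O}(\epsilon^{-3})$ |
| RT-PG (Montenegro et al., 2026) | bounded weight variance | $\widetilde{\mathcal O}(\epsilon^{-2})$ |
| **WRMPO** | $\theta^\star$ exists | $\widetilde{\mathcal O}(\min\{V_\star^{1/3},V^{1/6}\}\,\epsilon^{-2})$ |
| **WRMPO** | $W<\infty$ | $\widetilde{\mathcal O}(W^{1/3}\epsilon^{-2})$ |
| **WRMPO** | none | $\widetilde{\mathcal O}(\epsilon^{-2-\min\{1,p/6\}})$ |

*Table 1. Trajectories needed for an $\epsilon$-FOSP in a fixed dimension.*

**Remark 1** (Scope).

- The factor $p$ in Theorem 3 comes from uniform convergence, as in RT-PG. The recursive $\mathcal O(\epsilon^{-3})$ methods avoid it, but depend polynomially on $F$ where we depend logarithmically. When the first term of $K_\star$ is the smallest, neither bound dominates the other.
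- The numbers $V$ and $V_\star$ can be exponential in $p$. WRMPO also enumerates nets, so its running time is polynomial in $1/\epsilon$ only for fixed $p$. RMPO enumerates no nets.
- Theorem 1 uses a box constraint. It does not show that the dependence on $p$, $H$ or $W$ is optimal.

## 5 Related Works

### 5.1 Variance Reduction and Trajectory Reuse in RL

The $\epsilon^{-3}$ methods in Table 1 update a gradient estimate recursively with fresh trajectories. The VRMPO recursion evaluates the previous policy's estimator on the current policy's trajectories without reweighting, which is biased in general. Our proofs do not rely on its analysis.

Optimizing an importance-weighted surrogate near the sampling policy is the idea behind TRPO (Schulman et al., 2015) and POIS (Metelli et al., 2018). Zhang et al. (2021) control the weights by limiting the step length. The closest upper bound is that of Montenegro et al. (2026), who also use a covering argument to handle the dependence created by reuse. Their bound on the squared gradient error from $n$ trajectories scales as $p/n$ times a uniform bound on the weight variance. We use distant policies only to estimate returns coarsely, which is why $W$ enters through a cube root.

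The estimator $\hat g_x$ is the median of means of Nemirovsky and Yudin (1983), in the form given by Hsu and Sabato (2016).

### 5.2 Local Search Methods

Random warm starts are due to Aldous (1983). Ou et al. (2026) use the sequence of sampling, descending, exploring a component and descending again to find stationary points from exact function and gradient values. Algorithm 2 has the same structure. The new element is that accuracy has a price in trajectories, which produces the exponents $1/3$ and $1/6$.

Our lower bound uses hidden paths (Aldous, 1983; Vavasis, 1993) and a version of Aaronson's (2006) relational adversary for noisy answers. Rooms with hidden exits also appear in Ou et al. (2026). We realize the hard functions exactly as expected returns of a policy class satisfying Assumption 1.

## 6 Conclusion

Under the hypotheses of the VRMPO theorem, $\widetilde{\mathcal O}(\epsilon^{-2})$ trajectories suffice for every strongly convex mirror map. The constant depends on the size of the parameter region, and we have identified the optimal exponents of that dependence. It remains open whether the same bound can be reached in time polynomial in $p$, and whether $W^{1/3}$ is optimal.

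## Appendix A: Proof of Theorem 2

**Two moment bounds.** Under $\pi_x$, the term $\log(\pi_\theta(a_t|s_t)/\pi_x(a_t|s_t))$ has absolute value at most $G\|\theta-x\|$. Its conditional mean is minus a KL divergence, so it is nonpositive. Applying Hoeffding's lemma at each step gives
$$\mathbb E_x[w_{\theta/x}^q]\le\exp\Big(\frac{q^2\|\theta-x\|^2}{2r^2}\Big)\qquad(q\ge0).\tag{1}$$

Under $\pi_\theta$, let $S$ be the sum of the first $t$ terms of $S_\theta$, and let $X$ be the next term. Then
$$\|S+X\|^4\le\|S\|^4+4\|S\|^2\langle S,X\rangle+10G^2\|S\|^2+2G^4.$$
The second term has mean zero, and $\mathbb E\|S\|^2\le tG^2$. Summing over $t=0,\dots,H-1$ gives
$$\mathbb E_\theta\|S_\theta\|^4\le5H^2G^4.\tag{2}$$

**Proof of Lemma 2.** Fix $\theta\in\mathbb B(x,r)$ and write $w=w_{\theta/x}$. Then $\mathbb E_x[wS_\theta R]=\nabla J(\theta)$. By Cauchy–Schwarz, (1) and (2),
$$\mathbb E_x\|wS_\theta R\|^2\le B^2\,\mathbb E_\theta[w\|S_\theta\|^2]\le B^2(\mathbb E_xw^3)^{1/2}(\mathbb E_\theta\|S_\theta\|^4)^{1/2}\le e^{9/4}\sqrt5\,\sigma^2\le22\sigma^2.$$

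Let $\Lambda=B(H^2G^2+HF)$ and $\rho=\epsilon_0/(138\Lambda)$, so that $\rho\le1/(GH)$. Since $\Lambda r=\sigma(H+F/G^2)$, the ball $\mathbb B(x,r)$ has a $\rho$-net of size at most $(1+276\sigma(H+F/G^2)/\epsilon_0)^p$.

Call a block *good* at a net point $u$ if its gradient estimate at $u$ has error at most $\epsilon_0/6$ and its average of $w_{u/x}$ is at most $8$. By Markov's inequality, each requirement fails with probability at most $1/8$. By Hoeffding's inequality, more than half of the blocks are good at $u$, except with probability $e^{-b/8}$. By the choice of $b$, this holds at all net points with probability at least $1-\beta$.

On $\mathbb B(u,\rho)$ we have $w_{\theta/x}\le e\,w_{u/x}$. The Jacobian of $w_{\theta/x}S_\theta R$ is $w_{\theta/x}R\,(S_\theta S_\theta^\top+\nabla S_\theta)$, whose norm is at most $w_{\theta/x}\Lambda$. So the mean of a good block is $8e\Lambda$-Lipschitz on this ball. Since $\nabla J$ is $\Lambda$-Lipschitz, the error of that block throughout the ball is at most $\epsilon_0/6+23\Lambda\rho=\epsilon_0/3$.

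Thus, at every $\theta\in\mathbb B(x,r)$, a majority of the block means are within $\epsilon_0/3$ of $\nabla J(\theta)$. Each of these passes the test defining $\hat g_x(\theta)$. Any block mean that passes is within $2\epsilon_0/3$ of one of them, because two majorities intersect. ∎

**Proof of Lemma 3.** By Lemma 1, a certified point has Bregman gradient of norm at most $\epsilon/2+\epsilon_0/\zeta<\epsilon$. This is part 1.

Consider a step $d$ taken from an iterate $y$, so that $\|d\|>\alpha\epsilon/2$. For $t\in[0,1]$, smoothness, Lemma 1 and $L/2\le4\zeta/(5\alpha)$ give
$$J(y+td)-J(y)\ge t\Big[\Big(\frac\zeta\alpha-\frac L2\Big)\|d\|^2-\epsilon_0\|d\|\Big]\ge t\|d\|\Big(\frac{\zeta\epsilon}{10}-\epsilon_0\Big)=\epsilon_0\,t\|d\|.$$
Summing along the path gives part 2, since the penalty is $(\epsilon_0/2)$-Lipschitz. Each step gains at least $\epsilon_0\alpha\epsilon/2$ and $J$ is bounded, so the run terminates.

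In an uncertified run, the $k$ anchors and the output are $k+1$ points of the path whose pairwise distances exceed $r$. This gives part 3. ∎

**Proof of Theorem 2.** Apply Lemma 2 to each anchor, conditionally on the past. All anchors are accurate with probability at least $1-\delta$. On this event, an uncertified run would increase $J$ by more than $k\epsilon_0r\ge2B$, which is impossible.

Consecutive anchors differ in $J$ by more than $\epsilon_0r$, so there are at most $1+\Delta/(\epsilon_0r)$ of them. They all satisfy $\Phi\ge\Phi(\theta_0)$ and are more than $r$ apart, so there are also at most $V$. Each costs $bn_0=\mathcal O(p\mathcal L\sigma^2/\epsilon_0^2)$ trajectories. The bound on mirror steps follows from the gain per step. ∎

## Appendix B: Proof of Theorem 3

**Proof of Lemma 4.** Fix $u\in U$ and let $X=w_{u/z}(R+B)/(2B)\ge0$. Its mean is $\mu=(J(u)+B)/(2B)$. Put $\hat\mu=(n\lambda)^{-1}\sum_j\log(1+\lambda X_j)$. Since $\mathbb Ee^{n\lambda\hat\mu}=(1+\lambda\mu)^n\le e^{n\lambda\mu}$,
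$$\mathbb P(\hat\mu>\mu+s)\le e^{-n\lambda s}\le\beta/(2|U|).$$
If $\mathbb E_zw_{u/z}^2\le\omega$, then $\mathbb EX^2\le\omega$. The inequality $(1+a)^{-1}\le1-a+a^2$ for $a\ge0$ gives $\mathbb Ee^{-n\lambda\hat\mu}\le e^{-n\lambda\mu+n\lambda^2\omega}$. As $\lambda\omega=s$,
$$\mathbb P(\hat\mu<\mu-2s)\le\beta/(2|U|).$$

So with probability at least $1-\beta$ we have $\hat\Phi\le\Phi+\eta/3$ on $U$, and under the moment condition also $\hat\Phi\ge\Phi-2\eta/3$ on $U$. Both parts follow, since $\max_C\Phi\le\max_U\Phi+\eta/3$. For a cell, (1) bounds the second moment by $e^{1/2}<2$. ∎

We now prove Theorem 3. Write $v_i=\max_{C_i}\Phi$. Because of the ordering of $Z$,
$$\text{a cell that meets }\mathbb B(\theta_0,s)\text{ has index at most }\mathcal N(s).\tag{3}$$

**Step 1: The good event.** Round $K$ uses at most $1+2K^3+M_K+8K\le12M_K$ probes and anchors. By Lemmas 2 and 4, applied conditionally on the past, they are all accurate except with probability $\delta/(4K)$.

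If $n_K\ge1$, rank the first $n_K$ cells by $v_i$, breaking ties in a fixed way. The best $\min\{n_K,\lceil K^3/5^p\rceil\}$ of them form a fraction of at least $K^{-3}$. The random sample misses all of these with probability at most $e^{-M_K/K^3}\le\delta/(4K)$.

These failure probabilities sum to at most $\delta$ over $K=1,2,4,\dots$. Assume from now on that no failure occurs. By Lemma 3, any output is an $\epsilon$-FOSP. Every surveyed cell has $v_i\le v$, and in particular $v\ge v_1\ge\Phi(\theta_0)=J(\theta_0)$. Moreover,
$$\#\{i\le n_K:\ v_i>v\}<K^3/5^p.\tag{4}$$

If the first ascent of a round is uncertified, Lemmas 3 and 4 give
$$\Phi(x)>\Phi(u)+6\eta\ge v+4\eta.\tag{5}$$

**Step 2: Three conditions under which the first ascent succeeds.** Each of the following contradicts (5).

- *$K\ge10\Delta/(\zeta\epsilon r)$.* Then $\Delta\le4\eta$, so $\Phi\le J(\theta_0)+\Delta\le v+4\eta$ on $\Theta$.
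- *$K^3\ge W$.* The probe of $\Theta_0$ satisfies the moment condition, so $v\ge\max_{\Theta_0}\Phi=\max_\Theta\Phi$.
- *$K^3\ge V_\star$.* Let $\theta^\circ$ maximize $\Phi$. The inequalities $\Phi(\theta^\circ)\ge\Phi(\theta^\star)$ and $J(\theta^\circ)\le J(\theta^\star)$ give $\|\theta^\circ-\theta_0\|\le\|\theta^\star-\theta_0\|$. By (3), a cell containing $\theta^\circ$ is surveyed. Hence $v\ge\max_\Theta\Phi$.

**Step 3: The round succeeds if $K^6\ge5^pV$.** Suppose that the first ascent is uncertified. A high cell has $v_i>v\ge\Phi(\theta_0)$, so it meets $\mathbb B(\theta_0,\varrho)$. By (3), its index is at most $\min\{V,|Z|\}\le n_K$. By (4), there are fewer than $K^3/5^p$ high cells. The starting cell and all neighbors of high cells therefore number at most $K^3$. Thus the exploration ends with every neighbor of every high cell probed.

The probe of the cell containing $x$ shows that $\hat v'\ge\Phi(x)-\eta$. With (5), this gives $\Phi(u')\ge\hat v'-\eta>v+2\eta$. By Lemma 3, $\Phi>v+2\eta$ along the whole path of RMPO$(u',2K)$. So the path lies in $\Theta_0$, and every explored cell that meets it is high.

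We claim that the path stays within the explored cells. The union of the explored cells and the union of the other cells are closed sets that cover the path, and the path starts in the first. If it met the second, connectedness would give a point of the path in both. A high cell would then have an unprobed neighbor, which is impossible.

Consequently $\Phi\le\hat v'+\eta\le\Phi(u')+2\eta$ along the path. An uncertified output would have $\Phi>\Phi(u')+2\eta$ by Lemma 3. The output is therefore certified.

**Step 4: Counting trajectories.** By Steps 2 and 3, the last round has $K\le20K_\star$. The first condition of Step 2 and $\Delta\le2B$ also give $K\le2\sigma/\epsilon_0$. Hence $\eta\le B$, $\log(1/\beta)=\mathcal O(\mathcal L)$ and $M_K=\mathcal O(K^3\mathcal L)$ in every round.

Let $N_0=p\mathcal L\sigma^2/\epsilon_0^2$. An anchor costs $\mathcal O(N_0)$ trajectories. Since $B/\eta=2\sigma/(K\epsilon_0)$, a probe costs $\mathcal O(\omega N_0/K^2)$. Round $K$ has at most $8K$ anchors, one probe with $\omega=K^3$, and $\mathcal O(K^3\mathcal L)$ probes with $\omega=2$. Its cost is $\mathcal O(K\mathcal LN_0)$. Summing over powers of two proves the theorem. ∎

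## Appendix C: Proof of Theorem 1

Auxiliary notation in this appendix is local. Implied constants depend only on $m$, and $\ell$ is sufficiently large.

### C.1 An Adversary Lemma for Noisy Answers

**Lemma 5.** *Let $\xi$ be a random instance with finite support and solution set $\mathcal S_\xi$. A query $a$ returns an independent sign with mean $R_\xi(a)\in[-\frac12,\frac12]$. Let $\mathcal F_1,\dots,\mathcal F_k$ be functions of $\xi$ such that:*

1. *For each $j$, two copies of $\xi$ drawn independently given $\mathcal F_j$ have disjoint solution sets with probability at least $1/2$.*
2. *For every $a$ and every value of $\xi$, we have $\sum_j\operatorname{Var}(R_\xi(a)\mid\mathcal F_j)\le\nu$.*

*Then a learner that makes $N$ queries and finds a solution with probability at least $2/3$ on every instance has $N\ge k/(72\nu)$.*

*Proof.* Fix two instances $\xi,\xi'$. Let $P_n,P_n'$ be the densities under them of the learner's random seed and first $n$ answers. Define
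$$O_n=\int\frac{P_nP_n'}{P_n+P_n'}=\frac12-\frac14\int\frac{(P_n-P_n')^2}{P_n+P_n'}.$$
Then $O_0=1/2\ge O_N$. If the solution sets are disjoint, then $\int|P_N-P_N'|\ge2/3$, and Cauchy–Schwarz gives $O_0-O_N\ge1/18$.

Consider a history with densities $P,P'$ and next query $a$. Let $q_\pm,q'_\pm\in[\frac14,\frac34]$ be the probabilities of the two answers. Put $w=P/(P+P')$ and $\bar q=wq+(1-w)q'$. The integrand of $O_n$ is $(P+P')w(1-w)$. After answer $o$, the weight $w$ becomes $wq_o/\bar q_o$, whose mean under $\bar q$ is $w$. The integrand therefore decreases by $P+P'$ times the variance of the new weight, which is
$$(P+P')w^2(1-w)^2\sum_{o=\pm}\frac{(q_o-q_o')^2}{\bar q_o}\le\frac12\min\{P,P'\}\,\big(R_\xi(a)-R_{\xi'}(a)\big)^2.$$
For any number $\bar R$, the right side is at most $P\,(R_{\xi'}(a)-\bar R)^2+P'(R_\xi(a)-\bar R)^2$.

Take $\bar R=\mathbb E[R_\xi(a)\mid\mathcal F_j]$, and average over pairs drawn independently given $\mathcal F_j$. The query $a_{n+1}$ is a function of the history alone. By conditional independence and symmetry,
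$$\frac1{36}\le2\sum_{n<N}\mathbb E_\xi\int P_n\,\operatorname{Var}\big(R_\xi(a)\mid\mathcal F_j\big)\Big|_{a=a_{n+1}}.$$
Summing over $j$ gives $k/36\le2N\nu$. ∎

### C.2 The Hard Functions

The function will have a rising corridor above a falling background. The corridor repeatedly widens into a room whose exit is indicated only by a gentle slope.

Write $\theta=(t,x,y)\in\mathbb R\times\mathbb R^{2m}\times\mathbb R^{3m}$, and set
$$K=\ell^{m-1},\qquad T=4\ell K=4\ell^m,\qquad\Theta=[0,T]\times[-\ell,\ell]^{5m},\qquad\theta_0=0.$$
The instance $\xi$ consists of independent uniform points
$$c_k\in\{1,\dots,\ell\}^{3m},\quad d_k\in\{1,\dots,\ell\}^{2m}\quad(1\le k\le K),\qquad u\in\{0\}\times\{1,\dots,\lceil\ell^{3/5}\rceil\}^{5m}.$$
Put $c_0=0$ and $d_0=0$.

Fix a smooth $\Gamma:[0,1]\to[0,1]$ that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$. *Stage $k$* is the interval $4\ell(k-1)\le t\le4\ell k$, divided into four quarters. Define $c(t),d(t),\chi(t)$ by the following table, where $\Gamma$ is evaluated at the relative position of $t$ in its quarter.

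| Quarter | $c(t)$ | $d(t)$ | $\chi(t)$ |
|---|---|---|---|
| I | $(1-\Gamma)c_{k-1}+\Gamma c_k$ | $d_{k-1}$ | $0$ |
| II | $c_k$ | $d_{k-1}$ | $\Gamma$ |
| III | $c_k$ | $(1-\Gamma)d_{k-1}+\Gamma d_k$ | $1$ |
| IV | $c_k$ | $d_k$ | $1-\Gamma$ |

Extend these functions by constants outside $[0,T]$. They are smooth, and constant near the ends of each quarter. Derivatives of any fixed positive order are $\mathcal O(1)$ for $c$ and $d$, and $\mathcal O(1/\ell)$ for $\chi$.

For $t>-2$, let $h(t)=4t+8$ and $\mu=(1+h)^\chi-1$. Then $0\le\mu\le h$. Since $\chi\log(1+h)$ has bounded derivatives, each derivative of $\mu$ is $\mathcal O(1+\mu)$.

Let $\varphi$ be a smooth radial bump that equals $1$ for radius at most $1/2$ and $0$ for radius at least $1$. Choose its profile to have negative derivative on $(\frac12,1)$ and to equal $e^{-1/(1-s)}$ at radii $s$ just below $1$. Then
$$\varphi=\mathcal O(\|\nabla\varphi\|)\quad\text{on }\{\varphi\le1/2\}.\tag{6}$$

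With $X=x-d(t)$, $Y=y-c(t)$ and $\kappa(X)=e^{-\|X\|^2/\ell^2}$, define
$$A(t,X)=\kappa(X)+\mu(t)+\big(h(t)-\mu(t)\big)\varphi(X),$$
$$f(\theta)=-t-\ell^{-2}\|y\|^2+\varphi(Y)A(t,X)+6T\varphi(\theta-u).$$
On $\Theta+[-1,1]^p$, the function $f$ and its derivatives up to order $4p$ are $\mathcal O(T)$. On $\Theta$ we have $\kappa\ge e^{-8m}$. Put $\iota=e^{-8m}\ell^{-2}/5$.

**Lemma 6.** *Let $\theta\in\Theta$. Suppose that $\langle\nabla f(\theta),v\rangle\le\iota$ whenever $\|v\|\le1$ and $\theta+v\in\Theta$. Then $\theta$ belongs to*
$$\mathcal S_\xi=\mathbb B(u,1)\cup\{t>T-1,\ \|y-c_K\|<1\}.$$

*Proof.* Assume $\theta\notin\mathbb B(u,1)$, so that the last term of $f$ vanishes near $\theta$. Let $g_x=\varphi(Y)\|\nabla_XA\|$ and $g_y=A\|\nabla\varphi(Y)\|$. These are the norms of the $x$- and $y$-gradients of $\varphi(Y)A$, which point along $-X$ and $-Y$.

If $\|X\|\ge1/2$, moving $x$ a distance $1/2$ toward $d(t)$ is feasible, so $g_x\le2\iota$. If $\|X\|<1/2$, then $g_x\le\|\nabla\kappa\|\le\ell^{-2}$. Similarly, $g_y\le2\iota+2\ell^{-2}\|y\|$ if $\|Y\|\ge1/2$, and $g_y=0$ otherwise. Thus $g_x+g_y=\mathcal O(1/\ell)$, and the chain rule gives
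$$\partial_tf=-1+\varphi(Y)\dot A+\mathcal O(1/\ell),\qquad\dot A=\mu'(1-\varphi(X))+4\varphi(X).\tag{7}$$

Suppose that $\varphi(Y)<1/2$. We have $|\dot A|=\mathcal O(1+\mu)=\mathcal O(A)$, so (6) gives $\varphi(Y)|\dot A|=\mathcal O(g_y)$. By (7), $\partial_tf\le-1/2$. Decreasing $t$ by one must then be infeasible, so $t<1$. There $c(t)=0$, so $Y=y$ and $\|y\|>1/2$. The displacement of $y$ by $1/2$ toward $0$ is feasible, and its inner product with $\nabla f$ is at least $\ell^{-2}\|y\|>\iota$. This is a contradiction.

Hence $\varphi(Y)\ge1/2$. If $\|X\|\ge1/2$, then $g_x\ge\frac12\|\nabla\kappa\|\ge\frac52\iota$, contradicting $g_x\le2\iota$. So $\|X\|<1/2$ and $\dot A=4$. Now (7) gives $\partial_tf\ge1/2$, which forces $t>T-1$. There $c(t)=c_K$, and $\|Y\|<1$. ∎

### C.3 Realization as an MDP

Actions lie in $\mathbb R^p$. In every state let
$$\pi_\theta(a)=\prod_{i=1}^pq(a_i-\theta_i),\qquad q(s)=\tfrac14(1+|s|)e^{-|s|}.$$
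We have $(\log q)'=-s/(1+|s|)$ and $(\log q)''=-(1+|s|)^{-2}$. So Assumption 1 holds with $G=\sqrt p$ and $F=1$.

The density $q$ is the convolution of two standard Laplace densities, and its Fourier transform is $(1+\omega^2)^{-2}$. With $\mathcal D=\prod_i(1-\partial_i^2)^2$, it follows that
$$\mathbb E_{a\sim\pi_\theta}[\mathcal Dg(a)]=g(\theta)\qquad\text{for all }g\in C_c^\infty(\mathbb R^p).\tag{8}$$

Fix a smooth cutoff $\Xi$ that equals $1$ near $\Theta$, is supported in $\Theta+[-1,1]^p$, and has $\mathcal O(1)$ derivatives. Set
$$\lambda=2\epsilon/\iota,\qquad R_\xi=\lambda\,\mathcal D(\Xi f).$$
Since $\lambda T=\mathcal O(\epsilon Q)$, a small enough constant $c$ in Theorem 1 ensures that $|R_\xi|\le1/2$ everywhere and that $\lambda\|\nabla f\|\le1$ on $\Theta$.

The first action $a$ earns no reward and leads to state $\pm$ with probability $(1\pm R_\xi(a))/2$. The second action earns $\pm1/\gamma$, whatever it is, and ends the episode. The return is $\pm1$, and (8) gives $J=\lambda f$ near $\Theta$. One query in the sense of Lemma 5 simulates one trajectory, even if the learner chooses its actions freely.

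Let $\theta$ be an $\epsilon$-FOSP and put $e=\mathcal M(\theta,\nabla J(\theta))-\theta$, so $\|e\|\le\alpha\epsilon$. For a feasible displacement $v$ with $\|v\|\le1$, the projection inequality $\langle\alpha\nabla J-e,\,v-e\rangle\le0$ gives
$$\alpha\langle\nabla J,v\rangle\le\|e\|\,(\alpha\|\nabla J\|+1)\le2\alpha\epsilon.$$
Thus $\langle\nabla f,v\rangle\le\iota$. By Lemma 6, every $\epsilon$-FOSP lies in $\mathcal S_\xi$.

### C.4 Completion of the Proof

**Part 1.** We have $\Delta=\mathcal O(\lambda T)=\mathcal O(\epsilon Q)$ and $V=\mathcal O(T\ell^{5m})=\mathcal O(\ell^{6m})$. Without its last term, $f$ takes values in $[-T-3m,\,4T+9]$ on $\Theta$. Every maximizer of $J$ therefore lies in $\mathbb B(u,1)$. Hence $V_\star=\mathcal O(\ell^{3p/5})=\mathcal O(\ell^{3m+1})$. These three estimates give part 1.

**Part 2.** For $1\le j\le K-1$, let $\mathcal F_j=(c_1,\dots,c_j,d_1,\dots,d_{j-1})$. Both $c_K$ and $u$ are independent of $\mathcal F_j$. So condition 1 of Lemma 5 holds for large $\ell$.

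For condition 2, fix a query $a=(t,x,y)$ in the support of $\Xi$. The value $R_\xi(a)/\lambda$ is a fixed linear combination, with bounded coefficients, of derivatives of $f$ at $a$ of order at most $4p$. The random part of $f$ is the sum of
$$f_1=\varphi(Y)\kappa(X),\quad f_2=\mu\varphi(Y),\quad f_3=(h-\mu)\varphi(X)\varphi(Y),\quad f_4=6T\varphi(\theta-u).$$
The contribution of $f_1$ is $\mathcal O(1)$, and those of the others are $\mathcal O(T)$. It suffices to bound the conditional variance of each contribution. All probabilities below are conditional on $\mathcal F_j$.

The term $f_4$ contributes only if $\|a-u\|\le1$, which has probability $\mathcal O(\ell^{-3m})$. For the other terms there are three cases.

- *$t$ precedes stage $j$.* The contributions of $f_1,f_2,f_3$ are determined by $\mathcal F_j$.
- *$t$ follows stage $j+1$.* These terms contribute only if $\|y-c(t)\|\le1$. Here $c(t)$ is a fixed convex combination of at most two points $c_k$ with $k>j$. One of them has weight at least $1/2$. Conditioning on the other shows that the probability is $\mathcal O(\ell^{-3m})$.
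- *$t$ lies in stage $j$ or $j+1$.*
  - The variance from $f_1$ is $\mathcal O(1)$.
  - The term $f_2$ is determined by $\mathcal F_j$ in stage $j$ and vanishes in quarter I of stage $j+1$. Elsewhere it contributes only if $\|y-c_{j+1}\|\le1$, which has probability $\mathcal O(\ell^{-3m})$.
  - The term $f_3$ is determined by $\mathcal F_j$ in quarters I and II of stage $j$, and vanishes in each quarter III. Elsewhere $d(t)$ is $d_j$ or $d_{j+1}$, so $f_3$ contributes with probability $\mathcal O(\ell^{-2m})$.

For a fixed $t$, the third case occurs for at most three values of $j$. Since $T=4\ell^m$ and $K=\ell^{m-1}$,
$$\sum_{j=1}^{K-1}\operatorname{Var}(R_\xi(a)\mid\mathcal F_j)=\mathcal O\Big(\lambda^2\big(1+T^2\ell^{-2m}+KT^2\ell^{-3m}\big)\Big)=\mathcal O(\lambda^2)=\mathcal O(\ell^4\epsilon^2).$$
Lemma 5 now gives
$$N=\Omega(\ell^{m-5}\epsilon^{-2})=\Omega\big(Q^{1-7/(m+2)}\epsilon^{-2}\big).\qquad∎$$
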